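\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{i}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposi}{Proposition}
\newtheorem{prop}{Property}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks
\begin{document}

\title{Rate-Optimal Leader-Following Consensus for Multiple Euler-Lagrange Systems with an Unknown Harmonic Leader over Noisy Jointly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the leader-following consensus of uncertain Euler-Lagrange systems with a neutrally stable linear leader whose order, system matrix and output matrix are unknown. Each follower receives only a sum of relative messages, with unknown bounded time-varying weights and with persistent martingale noise, such as white noise. We first construct an adaptive distributed observer for this setting, and then a control law that drives the position and velocity errors to zero almost surely. Over uniformly jointly connected digraphs the errors are $O(\sqrt{\log\log t/t})$, an order that no control law can improve under white noise. Convergence persists when the average connectivity decays more slowly than every power of $t$, whereas decay at any fixed power can make the problem unsolvable for leaders of unrestricted order. The observer uses local clocks of equal rate, a growing memory and a global least squares fit. We also prove that, under white noise, no locally Lipschitz, finite-dimensional, time-invariant law with bounded solutions succeeds from all initial conditions.
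\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{eams} of manipulators, vehicles and spacecraft are commonly modeled as networks of Euler-Lagrange (EL) systems. In the leader-following consensus problem, every member of the team has to track the output of a leader system that only some members can hear. A standard tool is the distributed observer of \cite{SH}, which reconstructs the leader's signal at each follower when all followers know the leader's system matrix. Reference \cite{CH} reduced this requirement to the leader's children.

Wang and Huang \cite{WH} treated the case where no follower knows this matrix. Their main theorem gives asymptotic consensus of uncertain EL systems with a neutrally stable leader of known order and known output matrix. It assumes that the leader transmits its full state, that the graph is static and undirected among the followers, and that all signals are received exactly.

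Several of these restrictions have since been relaxed. Exponential convergence under persistent excitation was shown in \cite{WH2}. Acyclic digraphs and an unknown output matrix were handled in \cite{WH3}, an output-based observer was given in \cite{WM}, general static digraphs were covered in \cite{WZC}, and acyclic switching digraphs in \cite{HH}. Closest to our work, Liu, Wang and Huang \cite{LWH} obtained an output-based observer over jointly connected switching networks. They first build an exponentially convergent estimator of the leader and then a distributed observer of that estimator.

The exact convergence results in these papers concern noise-free links and a leader of known order. Consensus over noisy links has been studied with known leader dynamics, for example in \cite{Shang,Cheng}. For a single known linear plant, Li and Weiss \cite{LW} recently identified the number and values of unknown frequencies in a known band from an uninterrupted noisy measurement, by locating Fourier peaks on blocks of doubling length. A switching network adds two difficulties. Unknown time-varying weights multiply the leader's signal, which creates false spectral peaks and hides the amplitudes. Moreover, a follower cannot separate correct from incorrect neighbors in the sum that it receives.

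In this paper, we obtain exact asymptotic consensus under persistent noise, for any neutrally stable leader, over directed switching networks with unknown bounded weights. Only the leader's output is used, and no bound on its order, frequencies or amplitudes is known. For uniformly jointly connected networks the error is almost surely $O(\sqrt{\log\log t/t})$. It is $O(t^{-1/2+o(1)})$ if the average connectivity decays like $t^{-o(1)}$. Under white noise, we show that the first rate is optimal and that $t^{-o(1)}$ cannot be replaced by any power $t^{-\epsilon}$ when the leader's order is unrestricted. To our knowledge, almost sure consensus with an unknown harmonic leader under persistent link noise is new even for the graphs of \cite{WH}.

The price is a more complex observer. Unlike that of \cite{WH}, it uses clocks, stores a growing record and solves nonconvex fitting problems. We prove that white noise forces some departure from the controller class of \cite{WH}.

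Section \ref{s2} states the problem. Section \ref{s3} develops the observer, and Section \ref{s4} proves the main theorem. Section \ref{s5} contains the converse results, Section \ref{s6} an example, and Section \ref{s7} the conclusion.

\textbf{Notation:} $\col(\cdot)$ stacks its arguments, $\|\cdot\|$ is the Euclidean norm, and $\I=\sqrt{-1}$. An \emph{exponential sum} is a function $g(t)=\sum_{r=1}^{L}c_re^{\I\nu_rt}$ with distinct real frequencies $\nu_r$ and nonzero complex $c_r$. We put $\ell(g)=L$, $\ell(0)=0$ and $|g|_1=\sum_r|c_r|$. For a smooth scalar function $u$ and $H>0$,
\begin{gather*}
\|u\|_H=\max_{0\le t\le H}|u(t)|,\quad |u|_V=\|u\|_H+\int_0^H|\dot u|\,dt,\\
\|u\|_{H,2}=\max\{\|u\|_H,\|\dot u\|_H,\|\ddot u\|_H\}.
\end{gather*}
Both $|\cdot|_1$ and $|\cdot|_V$ are submultiplicative. For continuous $y$, the integral $\int u\,dy$ is defined pathwise by integration by parts. ``Almost surely'' is abbreviated a.s.

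\section{Problem Formulation and Assumptions}\label{s2}
The followers are the EL systems
\begin{equation}\label{EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,
\end{equation}
$i=1,\dots,N$, with positions $q_i\in\R^n$, torques $\tau_i\in\R^n$ and smooth coefficients. They have the usual properties \cite{SL,WH}.

\begin{prop}\label{p1} $M_i(q_i)=M_i(q_i)^T\ge\underline m_iI$ for some $\underline m_i>0$.\end{prop}
\begin{prop}\label{p2} There are a known smooth regressor $Y_i$ and an unknown constant vector $\Theta_i$ such that $M_ix+C_ix'+G_i=Y_i(q_i,\dot q_i,x,x')\Theta_i$ for all $x,x'\in\R^n$.\end{prop}
\begin{prop}\label{p3} The matrix $\dot M_i-2C_i$ is skew symmetric.\end{prop}

The leader, labeled $0$, is
\begin{equation}\label{leader}
\dot v=Sv,\qquad q_0=Cv,
\end{equation}
where $v\in\R^m$ and $q_0\in\R^n$. None of $m$, $S$, $C$ and $v(0)$ is known.

Follower $i$ transmits a message $\xi_i(t)\in\R^{n+1}$. The leader's message is $\xi_0=\col(1,q_0)$, whose first entry only signals its presence. The edge $(j,i)$ has a measurable weight $a_{ij}(t)\ge0$, with $a_{ii}=0$. All that follower $i$ receives is the process
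\begin{equation}\label{meas}
dy_i=\sum_{j=0}^Na_{ij}(t)(\xi_j-\xi_i)\,dt+dw_i,\qquad y_i(0)=0,
\end{equation}
where $w_i$ is noise. The components of $y_i$ and $w_i$ are written $y_i^p$ and $w_i^p$, $p=0,\dots,n$. Follower $i$ also has a clock that reads $t+d_i$, with an arbitrary offset $d_i\ge0$.

\begin{prob}\label{prob}
For each follower, find a causal law that generates $\xi_i$ and $\tau_i$ from $y_i$, $q_i$, $\dot q_i$ and its clock, with the following property. For all initial conditions, a.s.\ the signals $q_i,\dot q_i,\xi_i,\tau_i$ exist and are bounded on $[0,\infty)$, and
\[
\lim_{t\to\infty}(q_i-q_0)=0,\qquad\lim_{t\to\infty}(\dot q_i-\dot q_0)=0.
\]
\end{prob}

\begin{rem}
The followers in \cite{WH} know $C$ and receive each neighbor's data separately and exactly. They can therefore form \eqref{meas} with $w_i=0$. Thus Problem \ref{prob} asks for the same convergence from less information.
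\end{rem}

We need three assumptions. The quantities $\bar a$, $\beta$, $\rho$ and $\sigma$ in them are not used by the control law.

\begin{ass}\label{a1}
There is $\bar a$ with $\sum_ja_{ij}(t)\le\bar a$ for all $i$ and $t$. There are also $\beta\in(0,1)$ and a nonincreasing function $\rho:[0,\infty)\to(0,1]$ with
\begin{equation}\label{sub}
\lim_{t\to\infty}\frac{\log\rho(t)}{\log t}=0
\end{equation}
such that, for all large $t$, the edges $(j,i)$ satisfying
\begin{equation}\label{mean}
t^{-\beta}\int_t^{t+t^\beta}a_{ij}(s)\,ds\ge\rho(t)
\end{equation}
contain a directed spanning tree of $\{0,\dots,N\}$ rooted at $0$.
\end{ass}

\begin{ass}\label{a2}
$S$ is diagonalizable over $\mathbb C$, and its spectrum lies on the imaginary axis.
\end{ass}

\begin{ass}\label{a3}
Each $w_i^p$ is a continuous local martingale starting at $0$, with quadratic variation $\langle w_i^p\rangle_t\le\sigma^2t$ for some constant $\sigma\ge0$.
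\end{ass}

\begin{rem}\label{rjc}
A network is uniformly jointly connected if there are $T_*,a_*>0$ such that, on every interval of length $T_*$, the edges with $\int a_{ij}\ge a_*$ contain a spanning tree rooted at $0$. With bounded weights, such a network satisfies Assumption \ref{a1} with constant $\rho$. Indeed, there are finitely many trees, so one of them serves a fixed fraction of the consecutive intervals of length $T_*$ in $[t,t+t^\beta]$. This includes the static graphs of \cite{WH}.

Assumption \ref{a2} is the leader assumption of \cite{WH}. It makes each component $q_0^p$, $p=1,\dots,n$, a real exponential sum with at most $m$ terms. Assumption \ref{a3} covers white noise on every link, with arbitrary correlation between links, and also the noise-free case.
\end{rem}

\section{Adaptive Distributed Observer over Noisy Networks}\label{s3}
We begin by recalling that the observer of \cite{WH} has the form
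\begin{equation}\label{old}
\dot\eta_i=S(\omega_i)\eta_i+\mu_1e_{vi},\qquad\dot\omega_i=\mu_2\phi(e_{vi})\eta_i,
\end{equation}
where $e_{vi}$ is the sum of the relative state estimates and $\phi$ is linear. Noise in $e_{vi}$ enters \eqref{old} with a gain that never decreases.

Our observer works in rounds instead. In each round a follower stays silent until it has heard enough. It then fits a model to its record and imitates the leader for the rest of the round.

Let $T_k=2^k$, and let $\mathcal P_k$ be the set of real exponential sums $g$ with $\ell(g)\le k$, $|g|_1\le k$ and all frequencies in $[-k,k]$. \emph{Round $k$} of follower $i$, $k\ge1$, is the period in which its clock lies in $[4T_k,8T_k)$. Since $\mathcal P_k$ is invariant under time shifts, the steps below can be executed in clock time. We describe them in real time, with $T=T_k$ and $b_i=5T-d_i$.

\emph{Step 1 (listen).} From the start of the round, send $\xi_i=0$. Let $t_i$ be the first $t\in[b_i,b_i+2T]$ at which
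\begin{equation}\label{trig}
y_i^0(t)-y_i^0(b_i)\ge(b_i+2T-t)^2/T.
\end{equation}
If there is none, let $t_i=b_i+2T$.

\emph{Step 2 (fit).} At time $t_i$, for $p=1,\dots,n$, choose $f_{i,k}^p\in\mathcal P_k$ minimizing
\begin{equation}\label{cost}
J(g)=\int_{b_i}^{t_i}g^2\,dy_i^0-2\int_{b_i}^{t_i}g\,dy_i^p+T^{3/4}\ell(g),
\end{equation}
and let $f_{i,k}=\col(f_{i,k}^1,\dots,f_{i,k}^n)$.

\emph{Step 3 (imitate).} From $t_i$ to the end of the round, send $\xi_i(t)=\col(1,f_{i,k}(t))$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. During round $k$, the estimate of $q_0$ is
\begin{equation}\label{eta}
\eta_i=f_{i,k-2}+\chi(t+d_i-4T_k)\,(f_{i,k-1}-f_{i,k-2}).
\end{equation}
Before its first complete round, the follower sends $0$ and takes for $\eta_i$ an arbitrary vector of real exponential sums. This vector also serves as the two missing models in \eqref{eta}. Then $\eta_i$ is smooth on $[0,\infty)$.

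The minimum in Step 2 exists. For each $L\le k$, the members of $\mathcal P_k$ with at most $L$ terms are parametrized by a compact set, on which the integrals in \eqref{cost} are continuous. Ties are broken by a fixed measurable rule. Each follower switches its message twice per round, so the observer is well defined for all $t\ge0$.

\begin{rem}
Sending a constant to normalize unknown weights is the idea of push-sum \cite{KDG} and of consensus over wireless channels \cite{MSR}. Least squares frequency estimation and penalized order selection are classical \cite{Hannan,Quinn}, and doubling blocks are used in \cite{LW}. Here the silence rule ensures that a listener hears only the leader and its imitators. The decreasing threshold \eqref{trig} lets this wave cross a network about which nothing is known.
\end{rem}

Before the main lemmas, we need two propositions on exponential sums. The first rests on the Tur\'an-Nazarov inequality \cite{Naz}: there is an absolute constant $A\ge1$ such that
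\begin{equation}\label{TN}
\|u\|_H\le(AH/|E|)^{L-1}\sup_E|u|
\end{equation}
for every exponential sum $u$ with $\ell(u)\le L$ and every measurable $E\subset[0,H]$ of measure $|E|>0$. This bound does not depend on the frequencies, which is what excludes aliasing by the switching.

\begin{proposi}\label{P1}
Let $L\ge2$ and $\ell(u)\le L$. Let $a:[0,H]\to[0,\bar a]$ be measurable with $\int_0^Ha\,dt\ge\mu H>0$. Then
\[
\int_0^Ha|u|^2dt\ge\frac{\mu H}{2}\Big(\frac{\mu}{2A\bar a}\Big)^{2L-2}\|u\|_H^2.
\]
\end{proposi}
\begin{proof}
Assume $u\ne0$. Let $E$ be the subset of $[0,H]$ where $|u|<(\mu/(2A\bar a))^{L-1}\|u\|_H$. If $|E|>\mu H/(2\bar a)$, then \eqref{TN} gives $\|u\|_H<\|u\|_H$. Hence $\int_Ea\le\mu H/2$, and integrating over the complement of $E$ gives the claim.
\end{proof}

\begin{proposi}\label{P2}
Let $f=\sum_{r=1}^Lc_re^{\I\omega_rt}$ with $\ell(f)=L\ge1$. There are constants $\delta_f\in(0,1]$, $H_f$ and $\kappa_f$ with the following property. If $H\ge H_f$, $\ell(g)\le L$, $|g|_1\le\sqrt H$ and $\delta:=\|g-f\|_H\le\delta_f$, then $\ell(g)=L$, $\|g-f\|_{H,2}\le\kappa_f\delta$, and
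\begin{equation}\label{slow}
g-f=\sum_{r=1}^Lu_r(t)e^{\I\omega_rt}\quad\text{with }|u_r|_V\le\kappa_f\delta.
\end{equation}
\end{proposi}
\begin{proof}
In this proof, the constants in $O(\cdot)$ depend only on $f$. Choose $\gamma\in(0,1]$ with $|\omega_r-\omega_s|\ge3\gamma$ for $r\ne s$. If $g$ had no frequency within $\gamma$ of $\omega_r$, averaging $(g-f)e^{-\I\omega_rt}$ over $[0,H]$ would give
\[
|c_r|\le\delta+\frac{2(|f|_1+\sqrt H)}{\gamma H}.
\]
This is false for small $\delta_f$ and large $H_f$. Since $\ell(g)\le L$, we get $\ell(g)=L$ and $g=\sum_rc_r'e^{\I\nu_rt}$ with $|\nu_r-\omega_r|\le\gamma$.

We isolate the $r$th term by Prony's annihilating filter. Let $h=1/(1+\max_s|\omega_s|)$ and
\[
Q(z)=\prod_{s\ne r}(z-e^{\I\omega_sh})(z-e^{\I\nu_sh}),\qquad P(x)=Q(e^{\I xh}).
\]
For $x\in\{\omega_r,\nu_r\}$ and $s\ne r$, the numbers $|x-\omega_s|h$ and $|x-\nu_s|h$ lie in $[\gamma h,2]$. Hence $|P(x)|\ge(2\gamma h/\pi)^{2L-2}$. Also, $P'=O(1)$ on $\R$.

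Let $D$ be the shift $(Du)(t)=u(t+h)$, and let $H_f\ge4L$. Applying $Q(D)$ to $g-f$ gives, for $0\le t\le H/2$,
\[
|P(\nu_r)c_r'e^{\I\nu_rt}-P(\omega_r)c_re^{\I\omega_rt}|\le4^{L-1}\delta.
\]
With $z_r=P(\nu_r)c_r'/(P(\omega_r)c_r)$, this reads $z_re^{\I(\nu_r-\omega_r)t}-1=O(\delta)$. Taking $t=0$ gives $z_r-1=O(\delta)$. Therefore $e^{\I(\nu_r-\omega_r)t}-1=O(\delta)$ uniformly on $[0,H/2]$.

For small $\delta_f$, the phase $(\nu_r-\omega_r)t$ thus cannot reach $\pm\pi$ on this interval. Since $|e^{\I x}-1|\ge2|x|/\pi$ for $|x|\le\pi$, we obtain $\nu_r-\omega_r=O(\delta/H)$. It follows that
\[
c_r'=z_rc_rP(\omega_r)/P(\nu_r)=c_r+O(\delta).
\]
Hence $u_r=c_r'e^{\I(\nu_r-\omega_r)t}-c_r$ is $O(\delta)$ on $[0,H]$, and $\dot u_r$ and $\ddot u_r$ are $O(\delta/H)$. Both estimates follow.
\end{proof}

We now establish the main lemmas. For the rest of this section, $T=T_k$, $H=20T$, and
\[
\rho_k=\rho(7T),\quad\lambda=\frac{\rho_k}{40N^2},\quad\varepsilon_k=\sigma\sqrt{\frac{\log k}{T}}.
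\]
By \eqref{sub}, both $\rho_k$ and $\lambda$ are $T^{-o(1)}$. Let $\Omega$ be the finite set consisting of $0$, the frequencies of $q_0$, and all sums of two of these frequencies. Define
\[
\Delta_k(\nu)=\max_{i,p}\ \sup_{0\le t'\le t''\le H}\Big|\int_{t'}^{t''}e^{\I\nu t}dw_i^p\Big|.
\]
For every smooth $u$ and $[t',t'']\subset[0,H]$, integration by parts gives
\begin{equation}\label{abel}
\Big|\int_{t'}^{t''}u(t)e^{\I\nu t}dw_i^p\Big|\le|u|_V\Delta_k(\nu).
\end{equation}
This bound is pathwise, so $u$, $t'$ and $t''$ may depend on the noise.

\begin{lem}\label{L1}
Under Assumptions \ref{a2} and \ref{a3}, a.s.\ for all large $k$,
\begin{align}
\max_{\nu\in\Omega}\Delta_k(\nu)&\le8\sigma\sqrt{H\log k},\label{loc}\\
\sup_{|\nu|\le H}\Delta_k(\nu)&\le24\sigma\sqrt{H\log H}.\label{glob}
\end{align}
\end{lem}
\begin{proof}
If $\sigma=0$, then $w_i\equiv0$. Let $\sigma>0$. For fixed $\nu$, the real and imaginary parts of $\int_0^te^{\I\nu s}dw_i^p$ are continuous local martingales with quadratic variation at most $\sigma^2H$ on $[0,H]$. By the exponential inequality \cite[Ch.~IV]{RY}, such a martingale reaches modulus $x$ on $[0,H]$ with probability at most $2e^{-x^2/(2\sigma^2H)}$. Hence
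\[
\mathbb P\{\Delta_k(\nu)>4x\}\le4N(n+1)e^{-x^2/(2\sigma^2H)}.
\]
For $x=2\sigma\sqrt{H\log k}$ this is $O(k^{-2})$, and the Borel-Cantelli lemma gives \eqref{loc}.

For $x=3\sigma\sqrt{H\log H}$ it is $O(H^{-9/2})$. A union bound and the same lemma give, for all large $k$, $\Delta_k\le12\sigma\sqrt{H\log H}$ at the $2H^2+1$ points of $H^{-1}\mathbb Z\cap[-H,H]$. Every $\nu\in[-H,H]$ is within $1/H$ of such a point $\nu'$, and $|e^{\I(\nu-\nu')t}|_V\le2$. So \eqref{abel} gives \eqref{glob}.
\end{proof}

Fix a sample path on which Lemma \ref{L1} holds. Below, how large $k$ must be may depend on this path, on the network, on the leader and on the clock offsets. The letter $\kappa$ denotes positive deterministic constants that depend only on $q_0$, $m$, $\bar a$, $N$ and $\chi$.

For large $k$ we have $d_j\le\lambda T$ for all $j$. Each window $[b_i,b_i+2T]$ then lies in round $k$ of every follower. On this window, put
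\[
a_i(t)=a_{i0}(t)+\sum_{j\ge1:\,t_j\le t}a_{ij}(t)\in[0,\bar a].
\]
On $[b_i,t_i)$ follower $i$ is silent, so \eqref{meas} becomes
\begin{subequations}\label{data}
\begin{align}
dy_i^0&=a_i\,dt+dw_i^0,\\
dy_i^p&=(a_iq_0^p+x_i^p)\,dt+dw_i^p,\quad p=1,\dots,n,
\end{align}
\end{subequations}
where $x_i^p(t)=\sum_{j\ge1:\,t_j\le t}a_{ij}(t)(f_{j,k}^p(t)-q_0^p(t))$.

\begin{lem}\label{L2}
Under Assumptions \ref{a1}--\ref{a3}, for all large $k$ and all $i$,
\[
\int_{b_i}^{t_i}a_i\,dt\ge\lambda^2T/2.
\]
\end{lem}
\begin{proof}
Take $k$ so large that also $\Delta_k(0)\le\lambda^2T/2$ and $(7T)^\beta\le\lambda T/(2N)$. We first show that
\begin{equation}\label{early}
t_i\le7T-2\lambda T\quad\text{for all }i.
\end{equation}
Suppose not. The interval $[7T-3\lambda T,7T-2\lambda T]$ lies in the interior of every follower's window and contains at most $N-1$ of the times $t_j$. Divide it into $N$ equal pieces. Some piece $[t',t'']$ has no $t_j$ in its interior. The set $U=\{i:t_i\ge t''\}$ is nonempty, and every follower $j\notin U$ has $t_j\le t'$.

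Starting at $t'$, place consecutive intervals of the form $[t,t+t^\beta]$ inside $[t',t'']$. They cover a length of at least $\lambda T/(2N)$. For each of them, the tree in Assumption \ref{a1} has an edge that enters $U$ from outside. Its mean weight is at least $\rho_k$, and it is counted in $a_i$ for some $i\in U$. Hence some $i\in U$ satisfies
\[
\int_{t'}^{t''}a_i\,dt\ge\frac{\rho_k\lambda T}{2N^2}=20\lambda^2T.
\]
By \eqref{data}, the left side of \eqref{trig} at $t''$ is at least $19\lambda^2T$. The right side is $(7T-d_i-t'')^2/T\le9\lambda^2T$. By continuity, \eqref{trig} holds before $t''$, which contradicts $t_i\ge t''$. This proves \eqref{early}.

By \eqref{early}, $b_i+2T-t_i\ge\lambda T$. So \eqref{trig} holds at $t_i$, with right side at least $\lambda^2T$. Subtracting the noise term, which is at most $\Delta_k(0)$, completes the proof.
\end{proof}

The next lemma bounds the growth of the error over one hop.

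\begin{lem}\label{L3}
Under Assumptions \ref{a1}--\ref{a3}, the following holds for all large $k$, all $i$ and $p=1,\dots,n$. Suppose that $0\le\delta\le T^{-1/3}$ and that $\|f_{j,k}^p-q_0^p\|_H\le\delta$ whenever $t_j<t_i$. Then
\[
\|f_{i,k}^p-q_0^p\|_{H,2}\le\kappa\rho_k^{-8m}(\delta+\varepsilon_k).
\]
\end{lem}
\begin{proof}
Write $f=q_0^p=\sum_{r=1}^Lc_re^{\I\omega_rt}$ with $L=\ell(f)\le m$, and let $g=f_{i,k}^p$ and $u=g-f$. All integrals are over $[b_i,t_i]$. For large $k$ we have $f\in\mathcal P_k$, so $J(g)\le J(f)$. By \eqref{data}, this inequality is
\begin{equation}\label{basic}
\int a_iu^2dt+T^{3/4}(\ell(g)-L)\le R,
\end{equation}
where
\[
R=2\int ux_i^p\,dt+2\int u\,dw_i^p-\int(g^2-f^2)\,dw_i^0.
\]
Note that $|x_i^p|\le\bar a\delta$ on $[b_i,t_i)$ and that $t_i-b_i\le2T$.

We first bound $R$ crudely. We have $|u|_1\le2k$ and $|g^2-f^2|_1\le2k^2$, and all frequencies involved lie in $[-2k,2k]$. By \eqref{glob},
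\[
|R|\le8k\bar aT^{2/3}+24\sigma(4k+2k^2)\sqrt{H\log H}<T^{3/4}
\]
for large $k$. Thus \eqref{basic} gives $\ell(g)\le L$ and $\int a_iu^2dt\le(L+1)T^{3/4}$. If $L=0$, then $g=f=0$ and we are done.

Let $L\ge1$. Since $\ell(u)\le2m$, we can apply Proposition \ref{P1} to the weight that equals $a_i$ on $[b_i,t_i]$ and $0$ elsewhere. By Lemma \ref{L2} we may take $\mu=\lambda^2/40$. This gives
\begin{equation}\label{coer}
T\|u\|_H^2\le\kappa\rho_k^{-8m}\int a_iu^2dt.
\end{equation}
Hence $\|u\|_H^2\le\kappa\rho_k^{-8m}T^{-1/4}$, which tends to zero. So Proposition \ref{P2} applies for large $k$. In particular $\ell(g)=L$, and the penalty term in \eqref{basic} vanishes.

We now bound $R$ sharply. By \eqref{slow},
\[
g^2-f^2=u(2f+u)=\sum_{r,s}u_r(2c_s+u_s)e^{\I(\omega_r+\omega_s)t},
\]
where $|u_r|_V$ and $|u_r(2c_s+u_s)|_V$ are at most $\kappa\|u\|_H$. Only frequencies in $\Omega$ occur here and in \eqref{slow}. Therefore \eqref{abel} and \eqref{loc} give
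\[
|R|\le\kappa T\|u\|_H(\delta+\varepsilon_k).
\]
With \eqref{basic} and \eqref{coer}, this yields $\|u\|_H\le\kappa\rho_k^{-8m}(\delta+\varepsilon_k)$. Proposition \ref{P2} extends the bound to $\|u\|_{H,2}$.
\end{proof}

\begin{lem}\label{L4}
Under Assumptions \ref{a1}--\ref{a3}, a.s.\ the signals $\xi_i,\eta_i,\dot\eta_i,\ddot\eta_i$ are bounded and, for $r=0,1,2$ and all large $t$,
\begin{equation}\label{obs}
\|\eta_i^{(r)}(t)-q_0^{(r)}(t)\|\le\frac{\kappa\sigma}{\rho(t)^{8mN}}\sqrt{\frac{\log\log t}{t}}.
\end{equation}
\end{lem}
\begin{proof}
Let $\Gamma=\kappa\rho_k^{-8m}$ be the factor in Lemma \ref{L3}, enlarged so that $\Gamma\ge1$. Since $\Gamma=T^{o(1)}$, we have $(2\Gamma)^N\varepsilon_k\le T^{-1/3}$ for large $k$. List the followers in nondecreasing order of $t_i$. By induction, Lemma \ref{L3} applies to the $s$th follower with $\delta=(2\Gamma)^{s-1}\varepsilon_k$, and bounds its error by $(2\Gamma)^s\varepsilon_k$. Thus, for all $i$ and $p$,
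\begin{equation}\label{round}
\|f_{i,k}^p-q_0^p\|_{H,2}\le\kappa\rho_k^{-8mN}\varepsilon_k.
\end{equation}
The model $f_{i,k}$ affects \eqref{eta} only while the clock lies in $[8T,16T+1]$. For large $k$, this implies $7T\le t\le H$. At such times $\rho_k\ge\rho(t)$ and $\varepsilon_k\le\kappa\sigma\sqrt{\log\log t/t}$. Since $\chi$, $\dot\chi$ and $\ddot\chi$ are bounded, \eqref{obs} follows. Boundedness follows from \eqref{obs} and \eqref{round}, because each of the finitely many earlier models is bounded with its derivatives.
\end{proof}

\begin{rem}
No excitation condition on $v(0)$ is needed, because modes absent from $q_0$ are eventually never fitted. For $\sigma=0$, \eqref{obs} says that $\eta_i=q_0$ after a finite time, where the observers of \cite{WH2,WZC,LWH} converge exponentially.
\end{rem}

\section{Leader-Following Consensus of Multiple EL Systems}\label{s4}
We combine the observer with the adaptive law of Slotine and Li \cite{SL}, as is done in \cite{CH,WH}. For $\alpha>0$, let
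\[
\dot q_{ri}=\dot\eta_i-\alpha(q_i-\eta_i),\qquad s_i=\dot q_i-\dot q_{ri},
\]
and $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$. The derivatives of $\eta_i$ are available from \eqref{eta}. With $\vartheta_i=1+t+d_i$, the control law is
\begin{subequations}\label{law}
\begin{align}
\tau_i&=-K_is_i+Y_i\hat\Theta_i,\\
\dot{\hat\Theta}_i&=-\vartheta_i\Lambda_i^{-1}Y_i^Ts_i,
\end{align}
\end{subequations}
where $K_i$ and $\Lambda_i$ are any symmetric positive definite matrices.

\begin{rem}
The factor $\vartheta_i$ yields a convergence rate without excitation of $Y_i$. Growing gains were used for this purpose in \cite{SZK}.
\end{rem}

\begin{thm}\label{main}
Under Assumptions \ref{a1}--\ref{a3}, the observer \eqref{trig}--\eqref{eta} and the control law \eqref{law} solve Problem \ref{prob}. For all initial conditions and clock offsets, a.s.\ $\hat\Theta_i$ is bounded, and the error $E_i=\|q_i-q_0\|+\|\dot q_i-\dot q_0\|$ satisfies
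\begin{equation}\label{rate}
\limsup_{t\to\infty}\ \rho(t)^{8mN}\sqrt{\frac{t}{\log\log t}}\,E_i(t)\le\kappa\sigma,
\end{equation}
where $\kappa$ depends only on $q_0$, $m$, $\bar a$, $N$ and $\chi$. In particular, $E_i=O(t^{-1/2+o(1)})$ a.s. If the network is uniformly jointly connected, then $E_i=O(\sqrt{\log\log t/t})$ a.s.
\end{thm}
\begin{proof}
The observer does not depend on the followers' motion. Fix a path on which Lemma \ref{L4} holds, and let $\tilde\Theta_i=\hat\Theta_i-\Theta_i$ and $e_i=q_i-\eta_i$. By Property \ref{p2}, the closed loop is the ordinary differential equation
\begin{gather*}
M_i\dot s_i=-C_is_i-K_is_i+Y_i\tilde\Theta_i,\\
\dot{\tilde\Theta}_i=-\vartheta_i\Lambda_i^{-1}Y_i^Ts_i,\qquad\dot e_i=-\alpha e_i+s_i.
\end{gather*}
Let $V_i=\frac12(\vartheta_is_i^TM_is_i+\tilde\Theta_i^T\Lambda_i\tilde\Theta_i)$. Property \ref{p3} gives
\begin{equation}\label{dV}
\dot V_i=\tfrac12s_i^TM_is_i-\vartheta_is_i^TK_is_i\le V_i/\vartheta_i.
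\end{equation}
Hence $V_i/\vartheta_i$ is nonincreasing. By Property \ref{p1}, $s_i$ is bounded, and so are $e_i$, $q_i$ and $\dot q_i$. Also $\tilde\Theta_i$ is bounded on bounded intervals. The solution therefore exists for all $t\ge0$.

Since $q_i$ is bounded, so is $M_i(q_i)$. The equality in \eqref{dV} then shows that $\dot V_i\le0$ for large $t$. Thus $V_i$ is bounded, so $\hat\Theta_i$ is bounded and $s_i=O(t^{-1/2})$. The arguments of $Y_i$ are bounded by Lemma \ref{L4}, so $\tau_i$ is bounded too.

Finally, $\dot e_i=-\alpha e_i+s_i$ shows that $e_i$ and $\dot e_i$ are $O(t^{-1/2})$. They contribute nothing to the limit in \eqref{rate}, which now follows from \eqref{obs}. The last two claims follow from \eqref{sub} and Remark \ref{rjc}.
\end{proof}

\section{Limits of Performance}\label{s5}
In this section, $w_i=\sigma W_i$, where $\sigma>0$ and the $W_i$ are independent standard Wiener processes in $\R^{n+1}$. Define
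\[
z_i(t)=\int_0^ta_{i0}\xi_0\,ds+\sigma W_i(t).
\]
The difference $y_i-z_i$ involves only the weights and the followers' messages, so the leader acts on the closed loop only through $z=(z_1,\dots,z_N)$.

A \emph{causal scheme} is a measurable rule that produces continuous trajectories $q_i$, with $q_i(t)$ depending only on $z|_{[0,t]}$ and an independent random seed. The same rule is used for all leaders under consideration. Any control law whose closed loop has a unique strong solution is such a scheme, even if it is centralized and knows the weights.

We first show that the rate in Theorem \ref{main} is optimal for uniformly jointly connected networks, even if only one amplitude is unknown. Iterated-logarithm lower bounds in sequential statistics go back to Farrell \cite{Far}.

\begin{thm}\label{lower}
Let $A_0=\sup_t(\sum_ia_{i0}^2(t))^{1/2}\in(0,\infty)$, and let $\varphi\ne0$ be the output of a leader satisfying Assumption \ref{a2}. For every causal scheme and Lebesgue almost every $\theta\in\R$, the leader $q_0=\theta\varphi$ gives, for every $i$,
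\[
\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\,\|q_i-q_0\|\ge\frac{\sqrt2\,\sigma}{A_0}\quad\text{a.s.}
\]
\end{thm}
\begin{proof}
Let $\theta$ be standard normal and independent of the noise and the seed, and put $\Phi=\sup_t\|\varphi(t)\|$. Add an observation $dz_*=\theta b(t)dt+\sigma dW_*$, where $W_*$ is a further independent Wiener process and
\[
b^2=A_0^2\Phi^2-\sum_ia_{i0}^2\|\varphi\|^2.
\]
Let $\mathcal F_t$ be generated by the seed and all observations up to time $t$, and let $\theta_t=\mathbb E[\theta|\mathcal F_t]$. In this linear Gaussian model, $\theta-\theta_t$ is centered normal with variance
\[
\Sigma(t)=(1+A_0^2\Phi^2t/\sigma^2)^{-1}.
\]
For $t'>t$, the increment $\theta_{t'}-\theta_t$ is independent of $\mathcal F_t$ and centered normal with variance $\Sigma(t)-\Sigma(t')$.

Fix $B>1$. Since $\varphi$ is almost periodic, the set where $\|\varphi\|\ge(1-1/B)\Phi$ has bounded gaps. Choose increasing times $r_k=B^k+O(1)$ in this set, and put
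\[
\hat\theta_k=\frac{\varphi(r_k)^Tq_i(r_k)}{\|\varphi(r_k)\|^2},\qquad x_k=\sqrt{\Sigma(r_k)\log k}.
\]
Then $\hat\theta_k$ is $\mathcal F_{r_k}$-measurable and $\Sigma(r_{k+1})/\Sigma(r_k)\to1/B$.

Let $0<c<\sqrt{2(1-1/B)}$. The event $|\theta_{r_{k+1}}-\hat\theta_k|\ge cx_k$ belongs to $\mathcal F_{r_{k+1}}$. By symmetry of the increment, its conditional probability given $\mathcal F_{r_k}$ is at least $\mathbb P\{\theta_{r_{k+1}}-\theta_{r_k}\ge cx_k\}$. By the normal tail estimate, this exceeds $1/k$ for large $k$. L\'evy's conditional Borel-Cantelli lemma shows that the event occurs infinitely often a.s.

The ordinary Borel-Cantelli lemma gives $|\theta-\theta_{r_{k+1}}|\le2x_{k+1}$ for all large $k$. Therefore, a.s.,
\[
\limsup_{k\to\infty}|\hat\theta_k-\theta|/x_k\ge\sqrt{2(1-1/B)}-2/\sqrt B.
\]
Moreover, $\|q_i(r_k)-q_0(r_k)\|\ge(1-1/B)\Phi|\hat\theta_k-\theta|$, and $\Phi x_k\sim(\sigma/A_0)\sqrt{\log\log r_k/r_k}$. Let $B\to\infty$ through the integers and apply Fubini's theorem.
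\end{proof}

Next, condition \eqref{sub} cannot be replaced by decay at any power, as long as the leader's order is unrestricted.

\begin{thm}\label{sparse}
For every $\epsilon\in(0,1)$, there is a network with $N=1$ that satisfies Assumption \ref{a1}, except for \eqref{sub}, with $\rho(t)=(1+t)^{-\epsilon}/4$, and on which no causal scheme achieves $q_1-q_0\to0$ a.s.\ for all leaders satisfying Assumption \ref{a2}.
\end{thm}
\begin{proof}
Let $a_{10}=1$ on the intervals $[k,k+k^{-\epsilon}]$, $k=1,2,\dots$, and $a_{10}=0$ elsewhere. For large $t$, the integral in \eqref{mean} is at least $(t^\beta-2)(2t)^{-\epsilon}$, so \eqref{mean} holds.

Choose an integer $L\ge1$ with $(2L+1)\epsilon>1$, and let $\varphi=\col(\sin^L(\pi t),0,\dots,0)$. Both $q_0=0$ and $q_0=\varphi$ are admissible, and
\[
\int_0^\infty a_{10}^2\|\varphi\|^2dt\le\pi^{2L}\sum_{k\ge1}k^{-(2L+1)\epsilon}<\infty.
\]
By the Cameron-Martin theorem \cite[Ch.~VIII]{RY}, adding a square integrable deterministic drift to a Wiener process gives an equivalent law. So the laws of $z_1$ on $[0,\infty)$ under the two leaders have the same null sets. If $q_1\to0$ a.s.\ for the first leader, the same holds for the second. But $\varphi$ does not tend to zero.
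\end{proof}

Finally, consider a finite-dimensional time-invariant law driven by $dy_1$. Together with the plant, it forms a system
\begin{equation}\label{auto}
\begin{gathered}
d\zeta=F(\zeta)dt+G(\zeta)dy_1,\\
\xi_1=X(\zeta),\qquad q_1=h(\zeta),
\end{gathered}
\end{equation}
where $\zeta$ ranges over a Euclidean space. With $C=I$, the law of \cite{WH} has this form, because \eqref{old} is affine in $e_{vi}$.

\begin{proposi}\label{P3}
Let $N=1$ and $a_{10}\equiv1$. No system \eqref{auto} with locally Lipschitz $F,G,X,h$ has, for every initial state and every leader satisfying Assumption \ref{a2}, a solution that is a.s.\ bounded on $[0,\infty)$ and satisfies $q_1-q_0\to0$ a.s.
\end{proposi}
\begin{proof}
Suppose that one does. For $q_0=0$, the state $\zeta$ is a nonexplosive time-homogeneous diffusion. Put
\[
\psi(x)=\mathbb E_x\int_0^\infty e^{-t}\min\{1,\|h(\zeta(t))\|\}\,dt.
\]
This function is continuous, because the solutions depend continuously in probability on the initial state. The Markov property and dominated convergence give $\mathbb E\psi(\zeta(t))\to0$. Hence $\psi(\zeta(t))\to0$ a.s.\ along some sequence of times. Along this sequence a bounded sample path has a limit point $x^*$, and $\psi(x^*)=0$.

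Thus $q_1\equiv0$ a.s.\ when $\zeta(0)=x^*$ and $q_0=0$. On every finite interval, the law of $z_1$ under any other leader is equivalent to its law under $q_0=0$. By pathwise uniqueness, the solution from $x^*$ is the same functional of $z_1$ in both cases. So it has $q_1\equiv0$ a.s.\ for every leader, which is a contradiction.
\end{proof}

\section{An Example}\label{s6}
We check the assumptions for the six two-link arms considered in \cite{WH}, now with white noise in \eqref{meas} and with the leader
\[
q_0=\col\big(1+\sin4t+\sin((4+2\pi)t),\ \sin2t\big).
\]
Assumption \ref{a2} holds with $m=7$. Number the edges $(0,1),(1,2),\dots,(5,6),(6,1)$ from $0$ to $6$. For each integer $k\ge3$, give edge number $k \bmod 7$ the weight $1$ on $[k,k+h_k]$. All other weights are zero. The graph is disconnected at every instant, and its union has a directed cycle.

If $h_k=1/2$, the network is uniformly jointly connected. Theorem \ref{main} gives $E_i=O(\sqrt{\log\log t/t})$ a.s.

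If $h_k=1/\log k$, the contacts shrink toward integer times, at which the tones of frequencies $4$ and $4+2\pi$ coincide. The network has no dwell time and is not uniformly jointly connected. Nevertheless, Assumption \ref{a1} holds with $\beta=1/2$ and $\rho(t)=1/(8\log(t+3))$. The same control law therefore achieves consensus a.s., with an error at most $t^{-1/2}$ times a power of $\log t$.

\section{Conclusion}\label{s7}
We have shown that uncertain EL systems can reach almost sure consensus with an unknown neutrally stable leader from noisy sums of relative messages over directed switching networks. Under white noise, the order $\sqrt{\log\log t/t}$ is optimal for uniformly jointly connected networks. The connectivity may decay subpolynomially, but in general not at a power rate when the leader's order is unrestricted.

The results are asymptotic, and our bound on the constant in \eqref{rate} grows exponentially with $N$. The fit \eqref{cost} is assumed to be solved exactly and without delay. Proposition \ref{P3} does not exclude a time-varying recursive observer with fixed memory, and whether one can attain the same rate remains open.

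\end{document}
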